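\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\def\myparagraph#1{\vspace{3pt}\noindent{\bf #1~~}}
\def\calQ{{\cal Q}}
\def\gap{\mathrm{gap}}
\def\LB{\mathrm{LB}}

\begin{document}
\title{\Large\bf Minimizing a sum of block-cardinality submodular functions\\ in almost-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a sum of submodular terms, each of which is an arbitrary function of the numbers of chosen nodes in a constant number of disjoint blocks. We give a deterministic exact algorithm with running time $m^{1+o(1)}\log U$, where $m$ is the total size of the terms and $U$ bounds their values. The class contains all three structured types of terms in Kolmogorov's capacity scaling algorithm, whose bound is at least quadratic in $m$.

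Terms with two blocks cannot be approximated by cuts in a sparse graph. We approximate them by sparse networks in which the capacity of an arc may grow with the flow on another arc, and we solve the resulting flow problem approximately in almost-linear time. For general terms given by a minimization oracle, the same scheme reduces the dependence on the term size in the bound of Axiotis et al.\ from the fourth power to the third.
\end{abstract}

\section{Introduction}
Let $V$ be a set of $n$ nodes and $\calQ$ a family of its nonempty subsets. We want to minimize
\begin{equation}\label{eq:f}
f(S)=\sum_{Q\in\calQ}f_Q(S\cap Q),\qquad S\subseteq V,
\end{equation}
where the terms $f_Q:2^Q\to\mathbb Z$ are submodular and bounded in absolute value by $U\ge2$. We write $m=n+\sum_Q|Q|$.

The cutting plane method~\cite{LSW} solves this problem in time $\tilde O(n^2EO+n^3)$, where $EO$ is the cost of evaluating $f$. Kolmogorov~\cite{Kol} made use of the individual terms and obtained the bound
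\begin{equation}\label{eq:old}
O\Big(\big(n+\textstyle\sum_Q\alpha_Q\big)\big(n+\sum_Q\beta_Q\big)\log U\Big).
\end{equation}
The pair $(\alpha_Q,\beta_Q)$ equals
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] $(1,1)$ for pairwise terms;
\item[(b)] $(|Q|,|Q|)$ for terms $g(|S|)$;
\item[(c)] $(|Q|^2,|Q|)$ for terms $g(|S\cap Q'|,|S\cap Q''|)$ with disjoint $Q',Q''$;
\item[(d)] $(|Q|^2,|Q|^2+|Q|h_Q)$ for other terms, where $h_Q$ is the cost of an oracle call.
\end{itemize}
The first factor in~\eqref{eq:old} counts the augmentations in a scaling phase, and the second is the cost of one augmentation. We show that in cases (a)--(c) the first factor can be replaced by $m^{o(1)}$.

Call $f_Q$ a {\em $d$-block term} if $Q$ comes with a partition into blocks $Q_1,\ldots,Q_{d'}$, $d'\le d$, such that
\[
f_Q(S)=g(|S\cap Q_1|,\ldots,|S\cap Q_{d'}|)
\]
for a function $g$ that can be evaluated in $O(1)$ time. Nothing is assumed about $g$ beyond the submodularity of $f_Q$. A {\em general term} is given by an oracle that, for a vector $z$, returns a minimizer and the minimum of $f_Q(S)-z(S)$ in time $h_Q$. (This is the oracle of~\cite{AKMSV}. The one in~\cite{Kol} works with a scaled version of $f_Q$.) Arithmetic on $O(\log(mU))$-bit numbers has unit cost.

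\begin{theorem}\label{th:main}
Fix $d$. Put $\beta_Q=|Q|$ for $d$-block terms and $\beta_Q=|Q|^2+|Q|h_Q$ for general terms. Let $k$ be the largest size of a general term, with $k=1$ if there are none. A minimizer of~\eqref{eq:f} can be found deterministically in time
\[
k^2\,m^{o(1)}\big(n+\textstyle\sum_Q\beta_Q\big)\log U .
\]
In particular, a sum of $d$-block terms can be minimized in time $m^{1+o(1)}\log U$.
\end{theorem}

\myparagraph{Applications}
Terms of type (b) are used in image segmentation~\cite{KLT}, and bilinear terms of type (c) couple the histograms of two images in co-segmentation~\cite{HS}. Theorem~\ref{th:main} allows any submodular coupling of the counts in a fixed number of images. For example, $g$ can be any smooth function with nonpositive second partial derivatives and integer values on the grid. It need not be concave or a short sum of products.

\myparagraph{Related work}
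The closest result is due to Axiotis et al.~\cite{AKMSV}. They repeatedly approximate the residual terms by directed graphs, using a construction of Devanur et al.~\cite{Dev}, and solve flow problems in these graphs. We borrow this outer loop. Maximum flows can now be computed in almost-linear time~\cite{CKL,B23}, and in near-linear expected time~\cite{Wice}. The method of~\cite{AKMSV} is therefore already near-linear for terms of bounded size, and our gain concerns large terms. A different line of work uses projections onto the base polyhedra of the terms; see Ene et al.~\cite{ENV}.

For $r$ terms of size $\ell$ that cover $V$, the bounds are as follows. We omit factors $m^{o(1)}$ and logarithms of $U$, and write $h,h'\ge\ell$ for the costs of one minimization and one projection.
\begin{center}
\begin{tabular}{l|cccc}
 & \cite{Kol} & \cite{ENV} & \cite{AKMSV} & Theorem~\ref{th:main}\\\hline
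type (c) & $r^2\ell^3$ & $nrh'$ & $r\ell^5$ & $r\ell$\\
type (d) & $r^2\ell^3h$ & $nrh'$ & $r\ell^4h$ & $r\ell^3h$
\end{tabular}
\end{center}
The first row is our main result. In the second row, projection and cutting plane methods remain preferable when $\ell$ is large relative to $n$. Dong et al.~\cite{Dong} need only $\tilde O(r\ell^2)$ evaluations of general terms, but with a further polynomial overhead in running time.

Terms of type (b) have exact graph representations with $O(|Q|^2)$ arcs~\cite{KLT}. Veldt et al.~\cite{VBK} gave sparse ones that yield $(1+\epsilon)$-approximate minimizers. With two blocks, sparse approximations do not exist. Take $f_Q(S)=|S\cap Q'|\cdot|Q''-S|$, and suppose that the minimum cut function of a graph with auxiliary nodes lies between $f_Q/\Lambda$ and $f_Q$. The graph carries a flow of value $|Q'||Q''|/\Lambda$ from $Q'$ to $Q''$. A path from $i\in Q'$ to $j\in Q''$ carries at most $f_Q(\{i\}\cup(Q''-\{j\}))=1$. By flow decomposition, the graph has at least $|Q'||Q''|/\Lambda$ arcs.

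We avoid this obstacle by imposing ratio constraints on pairs of arcs. Flow problems with exact constraints of this kind are as hard as linear programming~\cite{Itai}, but we can tolerate violations by a constant factor. Our solver for the relaxed problem extends the weight balancing algorithm of Li~\cite{Li} and Li and Wice~\cite{LW} from single arcs to coupled pairs. It uses the data structure of van den Brand et al.~\cite{B24}.

\section{Problem formulation}
We assume that $f_Q(\varnothing)=0$. Constants in $O(\cdot)$ may depend on $d$. We increase $m$ to a power of two that exceeds a sufficiently large constant, and put $L=\log_2m$. We write $z(S)=\sum_{i\in S}z_i$ and $v_+=\max\{v,0\}$. Standard facts about base polyhedra and flows can be found in~\cite{Sch}.

\myparagraph{Residual functions}
The algorithm keeps for each term a vector $\varphi_Q$ in the base polyhedron
\[
B(f_Q)=\{z\in\mathbb R^Q\mid z(S)\le f_Q(S)\ \ \forall S\subseteq Q,\ \ z(Q)=f_Q(Q)\}.
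\]
The residual function $\bar f_Q(S)=f_Q(S)-\varphi_Q(S)$ is submodular and nonnegative, and it vanishes at $\varnothing$ and $Q$. Consequently
\begin{equation}\label{eq:subadd}
\max\{\bar f_Q(S\cup T),\bar f_Q(S\cap T)\}\le\bar f_Q(S)+\bar f_Q(T).
\end{equation}
Moreover, $\varphi_Q+u\in B(f_Q)$ if and only if $u\in B(\bar f_Q)$. Put $x=\sum_Q\varphi_Q\in\mathbb R^V$, $\bar c_{si}=(-x_i)_+$, $\bar c_{it}=(x_i)_+$ and
\[
\LB=-\sum_i\bar c_{si}=f(V)-\sum_i\bar c_{it}.
\]
For every $S\subseteq V$ we have
\begin{equation}\label{eq:res}
f(S)-\LB=\sum_{i\in S}\bar c_{it}+\sum_{i\notin S}\bar c_{si}+\sum_Q\bar f_Q(S\cap Q).
\end{equation}
Thus $\gap=\min f-\LB$ is nonnegative.

\myparagraph{Networks with controlled arcs}
In our networks every arc $e$ has a number $c_e>0$ and is either {\em ordinary} or {\em controlled}. A controlled arc also has a coefficient $\rho_e\in[0,1]$ and a {\em controller} $e^*$, which is an ordinary arc. A flow $\psi\ge0$ is {\em $C$-feasible} if
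\[
\psi_e\le Cc_e\quad\text{for ordinary }e,\qquad
\psi_e\le C(c_e+\rho_e\psi_{e^*})\quad\text{for controlled }e.
\]
It is {\em feasible} if this holds with $C=1$. Feasible flows form a polytope containing $0$. The following is proved in Appendix A.

\begin{proposition}\label{prop:solver}
Consider a network with at most $N$ nodes and arcs and with $1\le c_e\le N^{O(1)}$. Let $F^*$ be the maximum value of a feasible $s$-$t$ flow. An integer $6$-feasible $s$-$t$ flow of value at least $F^*/O(\log N)-1$ can be found deterministically in time $N^{1+o(1)}$.
\end{proposition}

Section~\ref{sec:red} explains how one such flow reduces the gap, provided that each term is represented by a suitable gadget. Section~\ref{sec:scale} turns this step into an exact algorithm. The gadgets are described in section~\ref{sec:gadgets}, and section~\ref{sec:impl} bounds the running time.

\section{Reduction to a flow problem with controlled arcs}\label{sec:red}
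Fix a power of two $\Delta$, and let $\eta=\Delta/m^{10}$. Define $[v]_\Delta=\min\{v,\Delta\}$ for $v\ge\Delta/(2m)$, and $[v]_\Delta=0$ for smaller $v$.

Consider a network whose nodes are $Q$ and some auxiliary nodes. Flows in it must be conserved at the auxiliary nodes. The net outflows from the nodes of $Q$ form a vector $\partial\psi\in\mathbb R^Q$ with $\partial\psi(Q)=0$.

\begin{definition}
A {\em gadget of quality $\Lambda$} for $\bar f_Q$ is such a network with all $c_e\in[\eta,m\Delta]$, together with a vector $u^0_Q\in\eta\mathbb Z^Q$ with $\|u^0_Q\|_1\le m^3\eta$, that has two properties.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\rm(G1)] If $\psi$ is $6$-feasible, then $(\partial\psi+u^0_Q)/\Lambda\in B(\bar f_Q)$.
\item[\rm(G2)] For every chain $\cal C$ of subsets of $Q$ there is a feasible $\psi$ such that $\partial\psi(S)\ge[\bar f_Q(S)]_\Delta/\Lambda$ for all $S\in\cal C$.
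\end{itemize}
\end{definition}
Both properties survive an increase of $\Lambda$. Suppose that all terms have gadgets of quality $\Lambda$, where $\Lambda\in[8,m^2]$ is a power of two. Join the gadgets along $V$. Add ordinary arcs $(s,i)$ and $(i,t)$ with capacities $[\bar c_{si}]_\Delta$ and $[\bar c_{it}]_\Delta$, omitting those of capacity zero. Apply proposition~\ref{prop:solver} with $\eta$ as the unit of flow and with $m\le N\le m^{O(1)}$. Let $v$ be the value of the resulting flow, and $\psi_Q$ its restriction to the gadget of $Q$. The update that we use is
\begin{equation}\label{eq:update}
\varphi_Q:=\varphi_Q+(\partial\psi_Q+u_Q^0)/\Lambda\qquad\forall Q\in\calQ.
\end{equation}

\begin{proposition}\label{prop:round}
(a) If $\gap\ge\Delta$, then $v\ge\Delta/(\Lambda L^2)$.

(b) If $v\ge\Delta/(\Lambda L^2)$, then~\eqref{eq:update} keeps $\varphi_Q$ in $B(f_Q)$ and reduces the gap by at least $v/(2\Lambda)$. It first moves every coordinate of $x$ towards zero without crossing zero, and then adds an error vector of $\ell_1$-norm at most $v/(m^2\Lambda)$.
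\end{proposition}
\begin{proof}
(a) Dualize the conservation constraints at $V$. By linear programming duality,
\[
F^*=\min_{\pi\in\mathbb R^V}\ \sum_i[\bar c_{si}]_\Delta(1-\pi_i)_++\sum_i[\bar c_{it}]_\Delta(\pi_i)_++\sum_Q\ \max_{\psi_Q\text{ feasible}}\langle\partial\psi_Q,\pi\rangle .
\]
Fix $\pi$ and let $S_\xi=\{i\mid\pi_i>\xi\}$. Since $\partial\psi_Q(Q)=0$, we have $\langle\partial\psi_Q,\pi\rangle=\int_{\mathbb R}\partial\psi_Q(S_\xi\cap Q)\,d\xi$. Choose $\psi_Q$ by (G2) for the chain of sets $S_\xi\cap Q$. The integrand is then nonnegative, so the expression under the minimum is at least
\[
\frac1\Lambda\int_0^1\Big(\sum_{i\in S_\xi}[\bar c_{it}]_\Delta+\sum_{i\notin S_\xi}[\bar c_{si}]_\Delta+\sum_Q[\bar f_Q(S_\xi\cap Q)]_\Delta\Big)d\xi .
\]
There are at most $m$ summands. By~\eqref{eq:res} their sum before truncation is at least $\Delta$, so after truncation it is at least $\Delta/2$. Hence $F^*\ge\Delta/(2\Lambda)$ and $v\ge F^*/O(L)-\eta\ge\Delta/(\Lambda L^2)$.

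(b) Membership in $B(f_Q)$ follows from (G1). Flow conservation gives $\sum_Q(\partial\psi_Q)_i=\psi_{si}-\psi_{it}$. Since $\psi_{si}\le6\bar c_{si}$, $\psi_{it}\le6\bar c_{it}$ and $\Lambda\ge6$, adding $\sum_Q\partial\psi_Q/\Lambda$ moves $x$ as described and raises $\LB$ by $v/\Lambda$. The error vector is $\sum_Qu^0_Q/\Lambda$. Its norm is at most $m^4\eta/\Lambda\le v/(m^2\Lambda)$, and it changes $\LB$ by at most this amount.
\end{proof}

\section{Capacity scaling algorithm}\label{sec:scale}
A {\em $\Delta$-phase} consists of the following steps.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[S1] Build gadgets for the current residual functions.
\item[S2] Compute a flow as in section~\ref{sec:red}. If $v<\Delta/(\Lambda L^2)$, end the phase.
\item[S3] Apply~\eqref{eq:update} and return to S1.
\end{itemize}
By proposition~\ref{prop:round}, a phase that starts with $\gap\le2\Delta$ makes $O(\Lambda^2L^2)$ iterations and ends with $\gap<\Delta$. We start from greedy bases $\varphi_Q$, for which $\gap\le-\LB=O(mU)$. We run phases from a power of two $\Delta=O(mU)$ above this bound down to $\Delta=m^{-3}$, halving $\Delta$ each time. The entries of $\varphi_Q$ are always multiples of $m^{-15}$ of magnitude $O(U)$.

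\myparagraph{Finding a minimizer}
Let $\epsilon=m^{-2}$ and $f'(S)=f(S)+\epsilon|S|$. Everything above applies to $f'$ if $x_i$ is replaced by $x_i+\epsilon$. For the current vectors $\varphi_Q$, the gap of $f'$ is at most $m^{-3}+n\epsilon\le2/m$. We continue from these vectors and run phases for $f'$, from $\Delta=2/m$ down to $\Delta=m^{-3}$.

\begin{proposition}\label{prop:set}
At the end, the set $\{i\mid x_i<-\epsilon/2\}$ minimizes $f$, where $x=\sum_Q\varphi_Q$.
\end{proposition}
\begin{proof}
Let $S^*$ be a minimizer of $f$ of least cardinality. It also minimizes $f'$, because $f$ is integer-valued and $n\epsilon<1$. The final gap of $f'$ is below $m^{-3}$, so~\eqref{eq:res} for $f'$ gives $x_i+\epsilon\le m^{-3}$ for $i\in S^*$.

Apart from its error vector, an update for $f'$ raises only coordinates with $x_i<-\epsilon$, and does not take them above $-\epsilon$. It therefore does not increase $\sum_i(x_i)_+$. The norm of each error vector is at most $2/m^2$ times the decrease in the gap of $f'$, so these norms sum to at most $4m^{-3}$. The final gap of $f$ is thus at most $5m^{-3}$. Now~\eqref{eq:res} for $f$ gives $x_i\ge-5m^{-3}$ for $i\notin S^*$. Hence the stated set is $S^*$.
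\end{proof}

\section{Gadgets for individual terms}\label{sec:gadgets}
We fix a term and write $\bar f,\varphi$ for $\bar f_Q,\varphi_Q$. Until section~\ref{sec:general} the term is a $d$-block term, and $I,J$ denote its blocks.

Order each block by non-increasing $\varphi_i$. A set is {\em sorted} if it meets every block in a prefix. Let $S^\downarrow$ be the sorted set with the same block counts as $S$. Then
\begin{equation}\label{eq:sort}
\bar f(S)=\bar f(S^\downarrow)+D(S),\qquad D(S)=\sum_ID_I(S),\qquad D_I(S)=\varphi(S^\downarrow\cap I)-\varphi(S\cap I)\ge0 .
\end{equation}
For $X\subseteq I$, and for $I\ne J$, $0\le a\le|I|$, $0\le b\le|J|$, define
\[
\bar f_I(X)=\min\{\bar f(S)\mid S\cap I=X\},\qquad
\bar c_{IJ}(a,b)=\min\{\bar f(S)\mid |S\cap I|\ge a,\ |J-S|\ge b\}.
\]
By~\eqref{eq:sort}, the second minimum is attained at a sorted set, and $\bar f_I(S\cap I)=\bar f_I(S^\downarrow\cap I)+D_I(S)$. Put $\Phi(S)=\sum_I\bar f_I(S\cap I)$, so that $\Phi(S)\ge D(S)$.

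\begin{proposition}\label{prop:pairs}
$\bar f(S)\le\Phi(S)+\sum_{I\ne J}\bar c_{IJ}(|S\cap I|,|J-S|)$ for all $S\subseteq Q$.
\end{proposition}
\begin{proof}
Sorting $S$ reduces both sides by $D(S)$, so assume that $S$ is sorted. Let $S_{II}$ and $S_{IJ}$ be sorted sets attaining the minima on the right. The set $\bigcap_JS_{IJ}$ contains $S\cap I$ and is contained in $S$. Therefore $S=\bigcup_I\bigcap_JS_{IJ}$, and~\eqref{eq:subadd} applies.
\end{proof}
The same union of intersections is used in~\cite{Kol,Dev}. Our gadget has one part for each block and one for each ordered pair of blocks.

\subsection{Single blocks}\label{sec:one}
We write a concave function as a minimum of linear ones, as in~\cite{KLT,VBK}, and encode the choice of the linear function by a path of auxiliary nodes, as in~\cite{Ish}.

Let $\ell=|I|$. The function $\bar f_I$ is submodular and has the form $g_I(|X|)-\varphi(X)$, so $g_I$ is concave. With $\theta_j=g_I(j)-g_I(j-1)$ we have $g_I(a)=\min_{1\le j\le\ell}\{g_I(j)+\theta_j(a-j)\}$. Hence
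\begin{equation}\label{eq:one}
\bar f_I(X)=\min_{1\le j\le\ell}\Big\{\kappa_j+\sum_{i\in X}(\theta_j-\varphi_i)_++\sum_{i\in I-X}(\varphi_i-\theta_j)_+\Big\},
\end{equation}
where $\kappa_j=g_I(j)-j\theta_j-\sum_{i\in I}(\varphi_i-\theta_j)_+$. Taking $X=\{i\in I\mid\varphi_i>\theta_j\}$ shows that $\kappa_j\ge0$. Since $\bar f_I$ is nonnegative and vanishes at $\varnothing$ and $I$, we also have $\theta_1\ge\varphi_i\ge\theta_\ell$ and $\kappa_1=\kappa_\ell=0$.

Let $\langle v\rangle$ be the largest power of two in $[\eta,m\Delta]$ that does not exceed $v$, or $0$ if $v<\eta$. Create nodes $o_1,\ldots,o_{\ell-1}$ and the following ordinary arcs, omitting those of capacity zero:
\[
\begin{array}{ll@{\qquad}ll}
(o_{j-1},o_j):&\langle\kappa_j\rangle,&(i,o_j):&\langle\theta_j-\varphi_i\rangle-\langle\theta_{j+1}-\varphi_i\rangle,\\[2pt]
(o_j,o_{j-1}):&m\Delta,&(o_j,i):&\langle\varphi_i-\theta_{j+1}\rangle-\langle\varphi_i-\theta_j\rangle .
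\end{array}
\]
Each $i\in I$ gets $O(L)$ arcs, because $\langle\cdot\rangle$ takes $O(L)$ values.

Let $\gamma_I(X)$ be the minimum capacity of a cut whose source side meets $I$ in $X$. If the auxiliary nodes on the source side are $o_1,\ldots,o_{j-1}$, the capacity is the $j$-th expression in~\eqref{eq:one} with every summand rounded by $\langle\cdot\rangle$. Any other cut has capacity at least $m\Delta$. So $\frac12\min\{\bar f_I,m\Delta\}-(m+1)\eta\le\gamma_I\le\bar f_I$. For $\gamma(S)=\sum_I\gamma_I(S\cap I)$ this gives
\begin{equation}\label{eq:gamma}
\gamma(S)\le d\bar f(S),\qquad\text{and}\qquad\gamma(S)\ge\tfrac14\min\{\Phi(S),m\Delta\}\ \text{ if }\Phi(S)\ge\Delta/m^3 .
\end{equation}

\subsection{Pairs of blocks}\label{sec:two}
Fix $I\ne J$ and write $\bar c=\bar c_{IJ}$. This function is non-decreasing in both arguments and vanishes when either is zero. Number $I$ as $1,2,\ldots$ in its order, and put $y_i=\varphi_i$. Number $J$ in the reverse order, and put $y'_j=-\varphi_j$. Both $y$ and $y'$ are non-increasing.

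Replacing $\bar f(S)$ by $\bar f(Q-S)$ and $\varphi$ by $-\varphi$ gives another residual block term and exchanges the roles of $I$ and $J$. We therefore give the definitions for $(I,y)$, and mark their counterparts for $(J,y')$ with primes.

\myparagraph{Corners}
A {\em level} is a power of two $w\in[\Delta/m^2,\Delta]$. For each level put $\tau=64w$ and $b_0=|J|+1$. For $j=1,2,\ldots$ define
\[
a_j=\min\{a\mid\bar c(a,b_{j-1}-1)\ge2\tau\},\qquad b_j=\min\{b\mid\bar c(a_j,b)\ge\tau\},
\]
stopping when the first set is empty. We call the pairs $(a_j,b_j)$ {\em corners}. Their entries are positive, $a_j$ strictly increases, $b_j$ strictly decreases, and
\begin{equation}\label{eq:corner}
\bar c(a_j,b_j)\ge\tau,\qquad\bar c(a_j,b_j-1)<\tau,\qquad\bar c(a_{j+1},b_j-1)\ge2\tau .
\end{equation}

\myparagraph{Hubs}
Consider a corner $(p,q)$ of level $w$. We want to let $w$ units of flow pass from any $p$ nodes of $I$ to any $q$ nodes of $J$, provided that the flow is spread out enough. The required spread is found by raising the first $p$ entries of $y$ to a common height. Let
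\[
R_\theta(a)=\sum_{i\le a}(\theta-y_i)_+ ,
\]
and choose $\theta$ so that $R_\theta(p)=2w$. Put $\sigma=\theta-y_p$. Then $2w/m\le\sigma\le2w$. The interval $W=[\theta-2\sigma,\theta]$ is the {\em input window} of the corner. Define
\[
r_i=\begin{cases}\min\{\theta-y_i,\sigma\}&\text{if }\theta-2\sigma\le y_i\le\theta-w/m,\\0&\text{otherwise.}\end{cases}
\]
Every nonzero $r_i$ is at least $w/m$, and $r_1+\ldots+r_p\ge2w-m\cdot w/m=w$. In the same way, $(J,y')$ and $q$ determine $\theta'$, $\sigma'$, the {\em output window} $W'$ and the vector $r'$.

The {\em hub} of the corner consists of two new nodes $o,o'$, an ordinary arc $(o,o')$ of capacity $w$, and the following arcs controlled by it, all with $c_e=\eta$:
\[
(i,o)\text{ with }\rho=\min\{1,r_i/w\}\text{ if }r_i>0,\qquad
(o',j)\text{ with }\rho=\min\{1,r'_j/w\}\text{ if }r'_j>0 .
\]
In each hub we also fix a {\em priming flow} of value $m\eta$. Its entries are multiples of $\eta$, and it puts at most $\eta\lceil mr_i/w\rceil$ on $(i,o)$ and at most $\eta\lceil mr'_j/w\rceil$ on $(o',j)$. Such a flow exists because $r(I),r'(J)\ge w$. Its purpose is to absorb the constants $c_e$, which would otherwise admit small flows that are not spread out.

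Let $u^0_Q$ be the sum of the vectors $\partial\psi$ over all priming flows. There are $O(|Q|L)$ hubs, so $\|u^0_Q\|_1\le m^3\eta$.

\begin{proposition}\label{prop:block}
The networks for all blocks and the hubs for all pairs, levels and corners form, together with $u_Q^0$, a gadget of quality $O(L^3)$ with $O(|Q|L^3)$ arcs.
\end{proposition}
The proof is in Appendices B and C. Its main point is that the windows overlap very little, although there may be many corners.

\subsection{General terms}\label{sec:general}
For each $i\in Q$ and each power of two $\tau\in[\eta,\Delta]$, let $S_{i\tau}$ minimize $\bar f(S)+\tau|S|$ over the sets containing $i$. This takes one oracle call, in which a large coefficient forces $i$ into the set. Add an ordinary arc $(i,j)$ of capacity $\tau$ for every $j\in S_{i\tau}-\{i\}$, and put $u_Q^0=0$.

\begin{proposition}\label{prop:general}
This is a gadget of quality $O(|Q|L)$. It has $O(|Q|^2L)$ arcs and needs $O(|Q|L)$ oracle calls.
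\end{proposition}
\begin{proof}
The cut function is $\gamma(S)=\sum_{i\in S}\sum_\tau\tau|S_{i\tau}-S|$. For $i\in S$, the choice of $S_{i\tau}$ and submodularity give
\[
\tau|S_{i\tau}-S|\le\bar f(S\cap S_{i\tau})-\bar f(S_{i\tau})\le\bar f(S)-\bar f(S\cup S_{i\tau})\le\bar f(S).
\]
So $\gamma\le O(|Q|L)\bar f$, which implies (G1).

Saturating the arcs that leave some set of a chain gives $\partial\psi=\gamma$ on that chain. For (G2) it thus suffices to show that $\gamma(S)\ge[\bar f(S)]_\Delta/(4|Q|)$. If $S_{i\Delta}\not\subseteq S$ for some $i\in S$, then $\gamma(S)\ge\Delta$. Otherwise, for $i\in S$ let $\tau_i$ be the least $\tau$ with $S_{i\tau}\subseteq S$. Then $\gamma(S)\ge\sum_{i\in S}(\tau_i-\eta)/2$. Comparing $S_{i\tau}$ with $Q$ shows that $\bar f(S_{i\tau})\le\tau|Q|$. As $S=\bigcup_{i\in S}S_{i\tau_i}$, inequality~\eqref{eq:subadd} gives $\bar f(S)\le|Q|\sum_{i\in S}\tau_i$. Hence $\gamma(S)\ge\bar f(S)/(2|Q|)-m\eta$, which is enough.
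\end{proof}

\section{Efficient implementation}\label{sec:impl}
We still have to build the gadget of a $d$-block term in time $|Q|L^{O(1)}$. After sorting and computing prefix sums, the value of $\bar f$ on a sorted set is obtained from its block counts in $O(1)$ time. This is a submodular function on an integer box.

Call a sequence of sub-boxes {\em monotone} if their lower corners and their upper corners are both non-decreasing. We minimize over all boxes of such a sequence by the usual divide and conquer for Monge arrays~\cite{Top,AP}. Find a minimizer $z$ in the middle box. If $z'$ is a minimizer in an earlier box, then $z\wedge z'$ lies in that box and $z\vee z'$ in the middle one. By submodularity, $z\wedge z'$ is also a minimizer. We may therefore restrict the earlier boxes to points below $z$, restrict the later ones to points above $z$, and recurse.

At each depth of the recursion, the side lengths of the solved boxes add up to at most those of the enclosing box. A single box is solved by fixing one free coordinate in all possible ways, which gives a monotone sequence with fewer free coordinates. By induction on the number of free coordinates, a monotone sequence of $O(|Q|)$ boxes takes $O(|Q|L^{d+1})$ time.

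One such sequence gives all values of $g_I$. The numbers $\kappa_j$ and the arcs of section~\ref{sec:one} are then found by binary search. For the corners, it suffices to know $\min\{b\mid\bar c(a,b)\ge\tau\}$ for all $a$, and the same for $2\tau$. We set this minimum to $|J|+1$ if there is no such $b$. It is non-increasing in $a$. So if we run the binary searches for all $a$ simultaneously, the queried values of $b$ in each round are non-increasing in $a$. The boxes defining these values $\bar c(a,b)$ form a monotone sequence. Finally, $\theta$ and the range of nodes with $r_i>0$ are found by binary search for each hub.

\begin{proof}[Proof of Theorem~\ref{th:main}]
By propositions~\ref{prop:block} and~\ref{prop:general} we can take $\Lambda=O(kL^3)$. Building the gadgets and applying proposition~\ref{prop:solver} costs $m^{o(1)}(n+\sum_Q\beta_Q)$. The initial greedy bases cost no more, since the oracle of a general term also yields its values. The algorithm makes $O(\Lambda^2L^2\log(mU))=k^2m^{o(1)}\log U$ iterations, and proposition~\ref{prop:set} gives a minimizer.
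\end{proof}

\section{Conclusions and future work}
For terms of types (a)--(c), and for any fixed number of blocks, a whole scaling phase costs only $m^{o(1)}$ times the total size of the terms. For general terms a factor $k^2$ remains in the number of iterations, and we do not know how to remove it. It would also be useful to have a polynomial dependence on $d$. In our algorithm the only exponential dependence comes from the search in section~\ref{sec:impl}.

\section*{Appendix A: Proof of proposition~\ref{prop:solver}}
We use two published results. First, an exact maximum flow with polynomially bounded integer capacities can be found deterministically in time $N^{1+o(1)}$~\cite{B23}.

The second is the deterministic min-ratio cut data structure of \cite[Definition 5.2 and Theorem 5.4]{B24}, in the form given in \cite[Definition 12 and Theorem 13]{LW}. It stores an undirected graph with edge weights $\omega_e\in[N^{-O(1)},N^{O(1)}]$, a polynomially bounded node vector $\chi$ with sum zero, node potentials $\pi$, and a threshold $\varepsilon$. One can insert and delete edges, move an amount of $\chi$ between two nodes, and read a potential.

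For some $\alpha=N^{o(1)}$, the structure maintains an implicit node set $C$, the number $\chi(C)$, and a positive number $\Omega\ge\omega(\delta C)$, such that
\[
\frac{\chi(C)}{\Omega}\le\frac1\alpha\min_{C'}\frac{\chi(C')}{\omega(\delta C')} .
\]
Here $\delta C$ is the set of edges with exactly one end in $C$, and $C'$ ranges over the sets with $\delta C'\ne\varnothing$. A {\em toggle} raises $\pi$ on $C$ by a chosen amount of at most $1/\Omega$. It reports a set of edges. This set includes each edge $e$ whose potential difference has changed by at least $\varepsilon/\omega_e$ since $e$ was inserted or last reported. Operations take amortized time $N^{o(1)}$, and $T$ toggles report at most $N^{o(1)}T/\varepsilon$ edges.

\myparagraph{Preprocessing}
If $t$ is not reachable from $s$, return the zero flow. Otherwise add a {\em return path} from $t$ to $s$, made of $N$ ordinary arcs of capacity $2N\max_ec_e\ge F^*$. Flows now correspond to circulations. Delete the arcs that lie on no directed cycle. An arc that loses its controller becomes ordinary. Choose one node in each strong component and identify these nodes. This makes the graph connected without changing its circulations.

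Next, subdivide each controller into a path with one copy for each arc that it controls. There are still $O(N)$ arcs. They now fall into groups of size one or two, and feasibility says that the flow on each group lies in an interval or a polygon. Let $\cal K$ be the product of these sets. Vectors in $\cal K$ need not satisfy conservation, and their entries are at most $N^{O(1)}$.

A unit flow around a simple cycle is feasible, since $c_e\ge1$. Take the average of such cycles, one through each arc, and average the result with an optimal circulation. We get a circulation $\psi^*\in\cal K$ with $\psi^*_e\ge1/O(N)$ everywhere and $\psi^*_e\ge F^*/2$ on the return path. It is used only in the analysis.

\myparagraph{Energy}
For an arc $e=(i,j)$ let $\zeta_e=\pi_j-\pi_i$, and define
\[
E(\pi)=\max_{\psi\in\cal K}\ \sum_e(\ln\psi_e-\zeta_e\psi_e).
\]
The maximizer $\psi=\psi(\pi)$ is unique and positive. Hence $E$ is differentiable, and $\partial E/\partial\pi_i$ is the net outflow of $\psi$ at $i$. We have $E(0)=O(N\log N)$. Since $\sum_e\zeta_e\psi_e^*=0$, we also have $E(\pi)\ge-O(N\log N)$ for every $\pi$.

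The optimality condition $\sum_e(1/\psi_e-\zeta_e)(\psi^*_e-\psi_e)\le0$ can be rewritten as
\[
\sum_e\psi^*_e/\psi_e\le E(\pi)+\sum_e(1-\ln\psi_e).
\]
Moreover, $-\ln\psi_e\le\psi^*_e/(2\psi_e)+\ln(2/\psi_e^*)$. Therefore
\begin{equation}\label{eq:fair}
\sum_e\psi^*_e/\psi_e=O(N\log N)\qquad\text{whenever }E(\pi)\le E(0).
\end{equation}
In this case all $\psi_e$ are at least $N^{-O(1)}$, and some arc of the return path has $\psi_e\ge F^*/O(\log N)$.

\myparagraph{Stability}
Let $\tilde\psi$ and $\psi$ be the maximizers on one group for $\tilde\zeta$ and $\zeta$. Suppose that $\tilde\psi_e|\zeta_e-\tilde\zeta_e|\le3\varepsilon$ on this group. Adding the two optimality conditions gives
\[
\sum_e\frac{(\psi_e-\tilde\psi_e)^2}{\psi_e\tilde\psi_e}\le\sum_e|\psi_e-\tilde\psi_e|\,|\zeta_e-\tilde\zeta_e| .
\]
The group has at most two arcs. So $z=\max_e|\psi_e/\tilde\psi_e-1|$ satisfies $z^2/(1+z)\le6\varepsilon z$, and $z\le7\varepsilon$ when $\varepsilon$ is small.

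\myparagraph{Algorithm}
Let $\varepsilon$ be a sufficiently small constant times $1/\alpha$, and start with $\pi=0$. To {\em refresh} a group, compute its part of $\psi(\pi)$ within a factor $1\pm\varepsilon$, and reinsert its edges with these values as the weights $\omega_e$. This is a concave problem in at most two variables, which bisection solves in polylogarithmic time. Keep $\chi_i$ equal to the net outflow of $\omega$ at $i$.

Initially, refresh all groups. Then, while $\chi(C)/\Omega\le-1/(3\alpha)$, toggle by $\varepsilon/\Omega$ and refresh the groups of all reported edges.

Before a toggle, each $\zeta_e$ differs from its value at the last refresh by at most $\varepsilon/\omega_e$. The toggle changes it by at most $\varepsilon/\omega_e$ more. By stability, $\psi_e(\pi)=(1\pm O(\varepsilon))\omega_e$ along the whole step. The energy thus changes by at most
\[
\frac\varepsilon\Omega\big(\chi(C)+O(\varepsilon)\,\omega(\delta C)\big)\le-\frac{\varepsilon}{6\alpha}.
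\]
So~\eqref{eq:fair} always holds, and the weights stay in the permitted range. There are $O(\alpha^2N\log N)$ toggles, and the total time is $N^{1+o(1)}$.

At termination $\chi(C')\ge-\omega(\delta C')/3$ for every node set $C'$. In other words, the weight entering $C'$ is at most twice the weight leaving it. By Hoffman's circulation theorem there is an integer circulation $\hat\psi$ with $\lfloor\omega_e\rfloor\le\hat\psi_e\le\lceil2\omega_e\rceil$. One maximum flow computation finds it.

Let $\psi=\psi(\pi)\in\cal K$. We may assume that $0.9\psi_e\le\omega_e\le1.1\psi_e$. For a controlled arc,
\[
\hat\psi_e\le2.2(c_e+\rho_e\psi_{e^*})+1\le2.2c_e+2.5\rho_e(\hat\psi_{e^*}+1)+1\le6(c_e+\rho_e\hat\psi_{e^*}).
\]
The same calculation with $\rho_e=0$ covers ordinary arcs. By~\eqref{eq:fair}, the flow $\hat\psi$ on the return path is at least $F^*/O(\log N)-1$. Undoing the preprocessing gives the required flow. \qed

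\section*{Appendix B: Corners and windows}
We use the notation of section~\ref{sec:two}. Statements about $I$ also hold for $J$, by the symmetry described there. Let $T_\xi=\{i\in I\mid y_i\ge\xi\}$.

\begin{proposition}\label{prop:c}
(a) If $a\le a'$ and $b\le b'$, then $\bar c(a',b)-\bar c(a,b)\le\bar c(a',b')-\bar c(a,b')$.

(b) If $0<R_\xi(p)\le\bar c(p,b)$ and $a\le p$, then $\bar c(a,b)\ge\bar c(p,b)R_\xi(a)/R_\xi(p)$.
\end{proposition}
\begin{proof}
(a) Take minimizers for $(a,b)$ and $(a',b')$. Their union is admissible for $(a',b)$, and their intersection is admissible for $(a,b')$. Now use submodularity.

(b) We first show that, for $0<a<|I|$,
\begin{equation}\label{eq:second}
\bar c(a-1,b)+\bar c(a+1,b)-2\bar c(a,b)\le y_a-y_{a+1}.
\end{equation}
Let $S$ be a sorted minimizer for $(a,b)$. If $|S\cap I|>a$, the left side is at most zero. Otherwise let $S'$ be obtained from $S$ by replacing node $a$ of $I$ with node $a+1$. Then $\bar f(S')=\bar f(S)+y_a-y_{a+1}$. The sets $S\cap S'$ and $S\cup S'$ are admissible for $(a-1,b)$ and $(a+1,b)$, so submodularity gives~\eqref{eq:second}.

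Put $\lambda=\bar c(p,b)/R_\xi(p)\ge1$. For $|T_\xi|<a<p$, the second difference of $R_\xi$ at $a$ is $y_a-y_{a+1}\ge0$. By~\eqref{eq:second}, the function $\bar c(a,b)-\lambda R_\xi(a)$ is concave on $|T_\xi|\le a\le p$. It is nonnegative at both ends, and hence in between. For $a<|T_\xi|$ we have $R_\xi(a)=0$.
\end{proof}

\begin{proposition}\label{prop:corners}
Fix a level. Let $\nu$ be the number of corners with $a_j\le a$ and $b_j\le b$. Then $\tau\nu\le\bar c(a,b)$, and $\nu\ge1$ if $\bar c(a,b)\ge2\tau$.
\end{proposition}
\begin{proof}
The counted corners have consecutive indices. The first satisfies $\bar c(a_j,b)\ge\tau$. If $j$ and $j+1$ are both counted, then proposition~\ref{prop:c}(a) and~\eqref{eq:corner} give
\[
\bar c(a_{j+1},b)-\bar c(a_j,b)\ge\bar c(a_{j+1},b_j-1)-\bar c(a_j,b_j-1)>\tau .
\]
Summing proves the first claim. For the second, take the largest $j\ge0$ with $b_j>b$. Then $\bar c(a,b_j-1)\ge2\tau$, so corner $j+1$ exists and $a_{j+1}\le a$. By the choice of $j$, also $b_{j+1}\le b$.
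\end{proof}

\begin{proposition}\label{prop:overlap}
For fixed $I,J$ and $w$, each real number lies in $O(L^2)$ input windows and in $O(L^2)$ output windows.
\end{proposition}
\begin{proof}
Call $[\theta-\sigma/2,\theta]$ the {\em top} of a window. If $\xi$ lies in the top of the input window of corner $j$, then $w/m\le R_\xi(a_j)\le2w$. Suppose that $\xi$ also lies in the top for a corner $j'\ge j+2$. With $b=b_j-1$, inequalities~\eqref{eq:corner} give $\bar c(a_j,b)<\tau$ and $\bar c(a_{j'},b)\ge2\tau\ge R_\xi(a_{j'})$. By proposition~\ref{prop:c}(b), $R_\xi(a_{j'})>2R_\xi(a_j)$. Hence $\xi$ lies in $O(L)$ tops.

For output windows take $a=a_{j+1}$. Then $\bar c(a,b_{j'})\le\bar c(a,b_{j+1}-1)<\tau$ and $\bar c(a,b_j)\ge2\tau$. The same argument gives $R'_\xi(b_j)>2R'_\xi(b_{j'})$, and again $\xi$ lies in $O(L)$ tops.

Now consider the windows of one kind that contain a given point and have $\sigma\in[z,2z)$. Their tops have length at least $z/2$ and lie in an interval of length $8z$. So there are $O(L)$ of them. Since $2w/m\le\sigma\le2w$, only $O(L)$ values of $z$ are needed.
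\end{proof}

For $X\subseteq I$ and an interval $W$, define
\[
D(X;W)=\int_W\big(\min\{|X|,|T_\xi|\}-|X\cap T_\xi|\big)\,d\xi .
\]
The integrand is nonnegative. The integral over $\mathbb R$ equals $y_1+\ldots+y_{|X|}-y(X)$. Thus $D(S\cap I;\mathbb R)=D_I(S)$, and likewise $D'(J-S;\mathbb R)=D_J(S)$.

\begin{proposition}\label{prop:room}
Consider a hub with corner $(p,q)$ and a set $X\subseteq I$.

(a) $r(X)\le R_\theta(|X|)+D(X;W)$.

(b) If $|X|\ge p$, then $r(X)\ge w-j\sigma$ for an integer $j\ge0$ with $j\sigma\le D(X;W)$.
\end{proposition}
\begin{proof}
(a) The number $r_i$ is at most the length of $\{\xi\in W\mid\xi>y_i\}$, so $r(X)\le\int_W|X-T_\xi|\,d\xi$. The quantity $|X-T_\xi|$ is the sum of $(|X|-|T_\xi|)_+$ and the integrand of $D$. Finally, $\int_{-\infty}^\theta(|X|-|T_\xi|)_+\,d\xi=R_\theta(|X|)$.

(b) Let $T=T_{\theta-2\sigma}$ and $j=(p-|X\cap T|)_+$. Along the prefix $T$, the values $r_i$ are non-decreasing and at most $\sigma$. Hence $r(X)\ge r_1+\ldots+r_{p-j}\ge w-j\sigma$. For $\xi\in[\theta-2\sigma,\theta-\sigma]$ we have $\{1,\ldots,p\}\subseteq T_\xi\subseteq T$. The integrand of $D$ is therefore at least $j$ on this interval.
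\end{proof}

\section*{Appendix C: Proof of proposition~\ref{prop:block}}
Sum proposition~\ref{prop:overlap} over levels and pairs of blocks. We obtain a number $K=O(L^3)$ such that each real number lies in at most $K$ input windows and at most $K$ output windows. A node is joined to a hub only if its entry of $y$ or $y'$ lies in the corresponding window. This proves the bound on the number of arcs.

For a set $S$ and a hub from $I$ to $J$ with corner $(p,q)$, write $X=S\cap I$ and $Y=J-S$. We say that $S$ {\em cuts} the hub if $|X|\ge p$ and $|Y|\ge q$. Let $G(S)$ be the sum of the levels of the hubs cut by $S$. Note that $\bar c_{IJ}(|X|,|Y|)\le\bar f(S)$. Proposition~\ref{prop:corners} gives $G(S)\le O(L)\bar f(S)$. Applied to the largest level with $128w\le\bar c_{IJ}(|X|,|Y|)$, it also gives
\begin{equation}\label{eq:G}
G(S)\ge\tfrac1{256}\min\{\bar c_{IJ}(|X|,|Y|),\Delta\}\qquad\text{if }\bar c_{IJ}(|X|,|Y|)\ge128\Delta/m^2 .
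\end{equation}
The bound on the overlaps implies
\begin{equation}\label{eq:D}
\sum_{\text{hubs}}\big(D(X;W)+D'(Y;W')\big)\le2K\,D(S)\le2K\bar f(S).
\end{equation}
Finally, suppose that a hub carries a flow of value $F$, of which $\psi(X)$ enters from $X$ and $\psi(Y)$ leaves to $Y$. Its contribution to $\partial\psi(S)$ is then $\psi(X)+\psi(Y)-F$.

\myparagraph{Proof of (G1)}
Take a $6$-feasible flow, add the priming flows, and call the sum $\psi$. We must show that $\partial\psi(S)\le O(L^3)\bar f(S)$ for every $S$. By~\eqref{eq:gamma}, the networks of the single blocks contribute at most $6\gamma(S)\le6d\bar f(S)$.

Consider a hub that carried $F_1\le6w$ before priming. Put $F_0=m\eta$ and $F=F_0+F_1\le8w$. If $r_i>0$, then $r_i\ge w/m$, so $\eta\le r_iF_0/w$. The flow on $(i,o)$ is therefore at most
\[
6(\eta+r_iF_1/w)+2r_iF_0/w\le8r_iF/w .
\]
The same holds on the output side. Let $a=\min\{|X|,p\}$ and $b=\min\{|Y|,q\}$, and put $\lambda=R_\theta(a)/(2w)$ and $\mu=R'_{\theta'}(b)/(2w)$. Using $\psi(X)\le F$ and proposition~\ref{prop:room}(a), we get $\psi(X)\le F\min\{1,16\lambda\}+64D(X;W)$. So the hub contributes at most
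\[
F\cdot H+64\big(D(X;W)+D'(Y;W')\big),\qquad H=\min\{1,16\lambda\}+\min\{1,16\mu\}-1 .
\]
The second summands add up to $O(K)\bar f(S)$ by~\eqref{eq:D}. Over the hubs cut by $S$, the first summands add up to at most $8G(S)=O(L)\bar f(S)$.

It remains to consider the hubs that are not cut and have $H>0$. For them $\lambda,\mu>0$. If $|X|<p$, then $y_p\le y_{|X|}<\theta$, so the input window contains $y_{|X|}$. Otherwise $|Y|<q$, and the output window contains $y'_{|Y|}$. These numbers depend only on $S$ and the block. Hence there are at most $2dK$ such hubs.

For each of them, $H>0$ implies $\max\{\lambda,\mu\}>1/32$. By symmetry assume that $\mu>1/32$. Since $\bar c(p,q)\ge\tau\ge2w$, proposition~\ref{prop:c}(b) for $J$ gives $\bar c(p,b)\ge\mu\tau\ge2w$. We can then apply it for $I$ and obtain
\[
\bar f(S)\ge\bar c(a,b)\ge\lambda\mu\tau=64\lambda\mu w .
\]
On the other hand, $z+z'-1\le zz'$ for $z,z'\in[0,1]$, so $H\le256\lambda\mu$. Thus $F\cdot H\le32\bar f(S)$. These hubs contribute $O(K)\bar f(S)$ in total, which proves (G1).

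\myparagraph{Proof of (G2)}
Fix a chain $\cal C$. The function $\gamma_I$ is submodular, and by Gale's theorem the vectors $\partial\psi$ of feasible flows in the network of block $I$ form $B(\gamma_I)$. Choosing greedy bases, we get a feasible flow $\psi^1$ in these networks with $\partial\psi^1(S)=\gamma(S)$ for all $S\in\cal C$.

Next we define a feasible flow $\psi^2$ in the hubs. A hub that is cut by no set of $\cal C$ gets no flow. Every other hub gets $w$ units. We fill its input arcs up to $r_i$, in the order in which the nodes enter the chain. We fill its output arcs up to $r'_j$ in the opposite order. The contribution of this hub at $S\in\cal C$ is
\[
\min\{w,r(X)\}+\min\{w,r'(Y)\}-w .
\]
The set $S$ is comparable with a set that cuts the hub, so $|X|\ge p$ or $|Y|\ge q$. Let $j,j'$ be the integers of proposition~\ref{prop:room}(b) for the two sides, taking zero for a side where it does not apply. The contribution is then at least $w$ if $S$ cuts the hub, and at least $0$ otherwise, minus a loss of at most $\min\{2w,\,j\sigma+j'\sigma'\}$.

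We compare the total loss with $\gamma(S)$. If $D(S)<\Delta/m^3$, then all $j,j'$ vanish, because $\sigma,\sigma'\ge2\Delta/m^3$. In this case there is no loss. Otherwise $\Phi(S)\ge D(S)\ge\Delta/m^3$. The total loss is at most $2KD(S)$ by~\eqref{eq:D}. It is also at most $\sum_{\text{hubs}}2w\le4d^2m\Delta$. By~\eqref{eq:gamma}, it is therefore at most $K'\gamma(S)$, where $K'=8K+16d^2$.

In both cases $\partial\psi^2(S)\ge G(S)-K'\gamma(S)$. The flow $\psi=\psi^1+\psi^2/(2K')$ is feasible and satisfies
\[
\partial\psi(S)\ge\frac{\gamma(S)}2+\frac{G(S)}{2K'}\ge0\qquad\forall S\in\cal C .
\]
Suppose that $\bar f(S)\ge\Delta/(2m)$. By proposition~\ref{prop:pairs}, either $\Phi(S)$ or one of the numbers $\bar c_{IJ}(|X|,|Y|)$ is at least $\bar f(S)/d^2\ge128\Delta/m^2$. Inequality~\eqref{eq:gamma} or~\eqref{eq:G} now gives $\partial\psi(S)\ge[\bar f(S)]_\Delta/O(L^3)$. \qed

\end{document}
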